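# Representation Theory for the Generalized Dynamic Factor Model without Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a representation theorem of Forni–Lippi type for panels that need be neither stationary nor locally stationary. Assume bounded variances and a fading-memory condition, which holds for every stationary panel with a spectral density. The panel is then the sum of an idiosyncratic component and square summable, two-sided, time-varying filters of $q$ pervasive shocks if and only if its covariance matrices over most long blocks of dates have about $q$ large eigenvalues per date. This result holds on average over dates, with $T\to\infty$ before $n\to\infty$. Under uniformly summable covariances we obtain results for every single date. A gap of order $n$ in the spectrum of the covariance operator is equivalent to a representation with absolutely summable filters that are pervasive at rate $n$. The common component is then a distributed lead and lag of boundedly many static factors. A uniform gap on all half-lines of dates is equivalent to such a representation in which past shocks are pervasive and future shocks are weak. These shocks are recovered from current and lagged static factors. Finally, for Gaussian panels with slowly varying, summable and pervasive filters, a ridge regression estimates the common component under arbitrary bounded heteroskedasticity.

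## 1 Introduction

Let $(y_{it}: i\in\mathbb N, t\in\mathbb Z)$ be a panel of real, zero-mean, square integrable random variables. The Generalized Dynamic Factor Model (GDFM) of Forni et al. (2000) writes it as

$$y_{it}=\chi_{it}+\xi_{it}=\sum_{s\in\mathbb Z} b_i(t-s)u_s+\xi_{it},\tag{1}$$

where $(u_t)$ is $q$-dimensional orthonormal white noise, the filters are pervasive, and $(\xi_{it})$ is idiosyncratic and orthogonal to the shocks. The model rests on the theorem of Forni and Lippi (2001). A stationary panel with a spectral density has the form (1) if and only if $q$ eigenvalues of that density diverge at almost every frequency and the next one is essentially bounded. The existence of the shocks thus follows from a property of the observed series, and $\chi_{it}$ is identified.

Gersing (2024a) replaces frequency-domain estimation by a regression on the static factors $F_t$ of Chamberlain and Rothschild (1983) and their lags:

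$$y_{it}=\beta_{i0}F_t+\dots+\beta_{ip}F_{t-p}+\xi_{it}.\tag{2}$$

The lags account for the weak common component of Gersing et al. (2026). In his framework the idiosyncratic variances may change over time and no spectral density need exist. Such panels lie outside the Forni–Lippi theorem. Moreover, his argument for (2) uses stationary ARMA factors and a minimum-phase or genericity condition. This raises two questions. Which nonstationary panels are driven by a few common shocks? And when can these shocks be recovered from the static factors and their lags?

Earlier work leaves both open. Hallin and Lippi (2013) and Barigozzi and Hallin (2024) define the common component of a stationary panel in the time domain, but obtain the $q$ shocks from the spectral condition. Eichler et al. (2011) and Barigozzi et al. (2021) treat locally stationary panels and assume the factor structure. Forni et al. (2015) and Gersing (2024b) give sufficient conditions for one-sided recovery of the shocks, in terms of the filters of a stationary model.

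The difficulty is that, without stationarity, "$q$ shocks per period" has no meaning by itself. Any separable infinite-dimensional Hilbert space has an orthonormal basis indexed by $\mathbb Z\times\{1,\dots,q\}$, for every $q\ge1$. The number becomes meaningful once each observation must load mainly on shocks of nearby dates. We therefore have to construct an orthonormal basis of the common space that is localised in time, without a Fourier transform.

We make four contributions. Firstly, under bounded variances and fading memory, we characterise the panels with a prescribed number of shocks per date by counting eigenvalues of finite covariance matrices (Theorem 1). No smoothness in time, rate of divergence or static factor structure is assumed. The conclusions hold on average over dates, in the limit $T\to\infty$ followed by $n\to\infty$. The average number of shocks need not be an integer.

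Secondly, under uniformly summable covariances, we show that a spectral gap of order $n$ is necessary and sufficient for a representation with absolutely summable filters that are pervasive at rate $n$ (Theorem 2). The decomposition is then unique at every date, including the date of a break.

Thirdly, under the same summability and gap conditions, we prove that the common component is an infinite distributed lead and lag of boundedly many static factors. If the gap holds uniformly on all half-lines, the shocks can be chosen to span the same past as these factors. The panel then satisfies (2) with time-varying coefficients and $p=\infty$, up to a weak term that depends on future shocks (Theorem 3).

Fourthly, we give an error bound for a ridge estimator in Gaussian panels whose filters are summable, pervasive at rate $n$ and slowly varying (Theorem 4). The volatilities need only be bounded.

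Several ideas are borrowed. Shocks are obtained as limits of rotated principal components in Forni and Lippi (2001); here the rotations run over nested blocks of dates. Measuring a density by counting eigenvalues goes back to Landau (1967). The localised basis behind Theorem 2 uses the construction of Wannier functions by Kivelson (1982) and Nenciu and Nenciu (1998).

Section 2 contains the representation theory and three examples. Section 3 treats estimation. The proofs are in the appendix.

## 2 Representation Theory: Identification from Covariance Eigenvalues

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. For a set $I$ of dates, $\Gamma_I^n$ is the covariance matrix of $(y_{it}: i\le n,\ t\in I)$. If $I$ is finite, $N_I^n(K)$ is the number of its eigenvalues above $K$. A *calendar* is a sequence of non-negative integers $q_t$, the numbers of shocks dated $t$, and $q(I)=\sum_{t\in I}q_t$.

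### 2.1 Panels with Fading Memory

In this subsection the dates are $1,\dots,T$ and all objects may depend on $T$. This admits the triangular arrays used for breaks and local stationarity. Calendars are required to satisfy $\sum_{t\le T}q_t=O(T)$. We write $\Gamma_T^n$ and $N_T^n$ when $I=\{1,\dots,T\}$.

Let $\mathcal I_m$ be the partition of the dates into consecutive blocks of length $m$, the last one possibly shorter. For a matrix $A$ with dated rows and columns, $A^{[m]}$ is its block-diagonal part with respect to $\mathcal I_m$. We abbreviate

$$\operatorname{Lim}=\limsup_{n\to\infty}\ \limsup_{m\to\infty}\ \limsup_{T\to\infty}.$$

**Assumption R1 (Fading Memory).** *For every $i$, $\sup_{t,T}\mathbb E y_{it}^2<\infty$. For every $n$,*

$$\lim_{m\to\infty}\limsup_{T\to\infty}\ T^{-1}\big\|\Gamma_T^n-(\Gamma_T^n)^{[m]}\big\|_1=0.$$

By the Cauchy–Schwarz inequality, R1 holds if $\sum_h\sup_{t,T}|\mathbb E y_{it}y_{j,t-h}|^2<\infty$ for each pair $i,j$. The displayed condition is preserved under mean-square approximation, since $\|Y^*Y-Z^*Z\|_1\le\|Y-Z\|_F(\|Y\|_F+\|Z\|_F)$. Hence R1 holds whenever each finite subpanel is a time-varying moving average with uniformly square summable coefficients. This includes every stationary panel with a spectral density, also after multiplying each $y_{it}$ by an arbitrary bounded scale $\sigma_{it}$.

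**Definition 1 (Dynamic Factor Representation).** *The panel has a dynamic factor representation with calendar $(q_t)$ if for each $T$, possibly on an enlarged probability space,*

$$y_{it}=\chi_{it}+\xi_{it}=\sum_{s\in\mathbb Z}b_i(t,s)u_s+\xi_{it}.\tag{3}$$

*Here the entries of all the $u_s$ are orthonormal and orthogonal to all the $\xi_{it}$, the vector $u_s$ has $q_s$ entries for $1\le s\le T$, and the following hold.*

*(a) Square summability: for every $i$,*

$$\lim_{\ell\to\infty}\limsup_{T\to\infty}\ T^{-1}\sum_{t\le T}\ \sum_{|s-t|>\ell}\|b_i(t,s)\|^2=0.$$

*(b) Idiosyncrasy: the covariance matrix $\Gamma_\xi^n$ of $(\xi_{it}:i\le n,\ t\le T)$ satisfies $\sup_n\limsup_T\|\Gamma^n_\xi\|<\infty$.*

*(c) Pervasiveness: let $B^n$ be the matrix of the $b_i(t,s)$ with $i\le n$ and $1\le t,s\le T$. For every $K$,*

$$\lim_{n\to\infty}\limsup_{T\to\infty}\ T^{-1}\,\#\{\text{eigenvalues of }B^{n\prime}B^n\text{ that are at most }K\}=0.$$

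The number of shocks dated outside the sample is unrestricted. If $q_t\equiv q\ge1$, they can be arranged so that $(u_t)$ is $q$-dimensional orthonormal white noise on $\mathbb Z$.

**Theorem 1 (Representation without Stationarity).** *Let Assumption R1 hold.*

*(i) The panel has a dynamic factor representation with calendar $(q_t)$ if and only if, for all sufficiently large $K$,*

$$\operatorname{Lim}\ \frac1T\sum_{I\in\mathcal I_m}\big|N_I^n(K)-q(I)\big|=0.\tag{4}$$

*(ii) For $t\in I\in\mathcal I_m$, let $\chi_{it}^{n,m}$ be the projection of $y_{it}$ on those principal components of $(y_{js}:j\le n,\ s\in I)$ whose variance exceeds $K$. For every representation, all sufficiently large $K$ and every $i$,*

$$\operatorname{Lim}\ T^{-1}\sum_{t\le T}\mathbb E(\chi^{n,m}_{it}-\chi_{it})^2=0.$$

*In particular, any two representations satisfy $T^{-1}\sum_{t\le T}\mathbb E(\chi_{it}-\tilde\chi_{it})^2\to0$.*

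*(iii) Let $q\ge0$ be real. There is a representation with some calendar satisfying $T^{-1}\sum_{t\le T}q_t\to q$ if and only if, for all sufficiently large $K$,*

$$\lim_{n\to\infty}\limsup_{T\to\infty}\big|N_T^n(K)/T-q\big|=0.$$

Part (iii) says that the panel has $q$ shocks per period on average exactly when the covariance matrix of the $n\times T$ sample has about $qT$ diverging eigenvalues and the others, up to $o(T)$ exceptions, are bounded. Part (i) says when the shocks can be spread evenly over the dates.

For a stationary panel with a spectral density, Szegő's theorem (Tilli, 1998) applies. For all but countably many $K$, the ratio $N_I^n(K)/|I|$ converges to the frequency average of the number of spectral eigenvalues above $K$. The Forni–Lippi conditions therefore imply (4) with $q_t\equiv q$. Theorem 1 does not assert that the filters are time-invariant in that case.

### 2.2 Identification at Every Date

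Condition (4) ignores a vanishing fraction of the dates, so it cannot identify $\chi_{it}$ at a given date. For that purpose we now consider one fixed panel indexed by $t\in\mathbb Z$.

**Assumption R2 (Short Memory).** *There is a summable sequence $\gamma$ with $|\mathbb E y_{it}y_{js}|\le\gamma(t-s)$ for all $i,j,t,s$.*

Under R2, $\Gamma_J^n$ is a bounded operator on $\ell^2(J,\mathbb R^n)$ for every $J\subseteq\mathbb Z$. We say that the panel has a *gap on $J$* if there are $M<\infty$ and $c>0$ such that

$$\operatorname{spec}(\Gamma_J^n)\subseteq[0,M]\cup[cn,\infty)\quad\text{for all }n.\tag{5}$$

For a stationary panel, $\operatorname{spec}(\Gamma^n_{\mathbb Z})$ is the set of all spectral eigenvalues at all frequencies.

A family of matrices with blocks $A(t,s)$ is *dominated* if one summable sequence $\kappa$ satisfies $\|A(t,s)\|\le\kappa(t-s)$ for all its members. The aggregation space $\mathbb D(J)$ consists of the mean-square limits of finite sums $\sum_{i}\sum_{t\in J}a_{it}y_{it}$ whose squared weights have a sum tending to zero. The static aggregation space is $\mathbb S_t=\mathbb D(\{t\})$.

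**Theorem 2 (Representation at Every Date).** *Under Assumption R2 the following are equivalent.*

*(a) The panel has a gap on $\mathbb Z$.*

*(b) Equation (3) holds for all $i$ and $t\in\mathbb Z$, with orthonormal shocks that are orthogonal to $(\xi_{it})$, a bounded calendar, dominated filters $(b_i:i\in\mathbb N)$, and*

$$\sup_n\|\Gamma_\xi^n\|<\infty,\qquad B^{n\prime}B^n\succeq c'n\,\mathrm{Id}\quad\text{for some }c'>0\text{ and all large }n.$$

*Here $\Gamma^n_\xi$ and $B^n$ extend over all dates.*

*In this case $\chi_{it}=\operatorname{proj}(y_{it}\mid\mathbb D(\mathbb Z))$, so the decomposition is unique. For an integer $q\ge1$, one can take $q_t\equiv q$ if and only if, for each large $n$, the difference $N_I^n(cn/2)-q|I|$ is bounded over all finite intervals $I$.*

The gap condition does not mention a number of shocks. That there are boundedly many per date is part of the conclusion.

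### 2.3 Identification from Static Factors

For a process $z$, let $\mathbb H_t(z)$ be the closed span of its values up to date $t$.

**Theorem 3 (Distributed Lags and Recovery in Real Time).** *Let Assumption R2 hold.*

*(i) Suppose the panel has a gap on $\mathbb Z$. Then there are $r<\infty$ and vectors $F_t$ of at most $r$ orthonormal elements of $\mathbb S_t$ such that $\chi_{it}=\sum_{s\in\mathbb Z}\beta_i(t,s)F_s$, with dominated coefficients.*

*(ii) The panel has a gap on every half-line $(-\infty,t]$, with the same $M$ and $c$, if and only if it has a representation as in Theorem 2(b) such that, uniformly in $t$ and large $n$,*

$$B_{t,-}^{n\prime}B^n_{t,-}\succeq c'n\,\mathrm{Id},\qquad\|B^n_{t,+}\|=O(1).\tag{6}$$

*Here $B^n_{t,-}$ contains the coefficients of the observations up to $t$ on the shocks up to $t$, and $B^n_{t,+}$ contains their coefficients on later shocks.*

*(iii) The shocks $\varepsilon_t$ of a representation satisfying (6) are unique up to an orthogonal matrix at each date. The factors in (i) can then be chosen so that $\mathbb H_t(\varepsilon)=\mathbb H_t(F)\subseteq\mathbb H_t(y)$ for all $t$, and*

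$$y_{it}=\sum_{s\le t}\beta^{\circ}_i(t,s)F_s+a_{it}+\xi_{it}\tag{7}$$

*with dominated coefficients. The term $a_{it}$ is orthogonal to $\mathbb H_t(F)$, and the covariance matrix of $(a_{1t},\dots,a_{nt})$ is bounded uniformly in $n$ and $t$.*

The identity $\mathbb H_t(\varepsilon)=\mathbb H_t(F)$ is the one on which Gersing (2024a) bases (2). Here it follows from a condition on the observed covariances. Our shocks are the innovations of the causal aggregation spaces $\mathbb D((-\infty,t])$. They are also the innovations of $\chi$ when $a_{it}\equiv0$. In general $a_{it}$ is a weak common component that anticipates the shocks.

### 2.4 Examples

In the following examples we add to the stated signal a noise term that is orthonormal across $(i,t)$ and orthogonal to the signal. The sequence $(v_t)$ is scalar white noise with unit variance.

*Example 1: a break in invertibility.* Let the signal be $v_t$ for $i=1$ and $G_t=v_t-\theta_tv_{t-1}$ for $i\ge2$, with an arbitrary bounded sequence $(\theta_t)$. The $T\times T$ bidiagonal matrix of coefficients of $G$ on $v$ has determinant one and bounded norm. The fraction of its singular values below $\eta$ is therefore $O(1/\log(1/\eta))$. Thus Definition 1 holds with $q_t\equiv1$, however erratic $\theta_t$ is.

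Now let $\theta_t=3$ for $t\le0$ and $\theta_t=1/2$ for $t>0$. This joins two stationary examples of Gersing (2024a), in both of which $\chi_{1t}=v_t$. The equation $x_t-\theta_tx_{t-1}=g_t$ can be solved stably in both directions from $x_0=0$. Hence the covariance operator of $G$ is bounded below, and Theorems 2 and 3 apply.

However, put $\rho_t=3^t$ for $t\le0$ and $\rho_t=2^{-t}$ for $t>0$. Then $\zeta=\sum_t\rho_tv_t$ spans the orthogonal complement of $(G_t)$ in the span of $(v_t)$, and

$$\chi_{1t}=v_t-\tfrac{24}{35}\rho_t\zeta.$$

At the break, more than two thirds of the variance of $v_0$ is idiosyncratic.

*Example 2: shocks with their own clock.* Fix $0<q<1$. Let $\psi(x)=\cos(\pi x)$ for $|x|\le1/2$ and $\psi(x)=0$ otherwise, and put $G(x)=\sum_k\psi(x-k/q)v_k$. Let the signal be $G(t)$ for odd $i$ and $G(t+1/2)$ for even $i$. No observation loads on two shocks, and $\sum_{x\in\mathbb Z/2}\psi(x-k/q)^2=1$. So Theorem 2(b) holds with $q$ shocks per period on average.

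When $q$ is close to one, the covariances change by only $O(1-q)$ per period. Near each date the panel is then close to a stationary one with exactly one shock. Still, by Theorem 1(iii), it has no representation with one shock per period. The mechanism is that of the charge pump of Thouless (1983).

*Example 3: a business-cycle factor.* Let every series have the same stationary signal, whose spectral density is the indicator of a symmetric set of measure $2\pi q$, with $0<q<1$. This panel violates the Forni–Lippi conditions. By Szegő's theorem it satisfies (4) with $q_t=\lfloor qt\rfloor-\lfloor q(t-1)\rfloor$.

## 3 Estimation

Estimation needs some restriction on time variation. If $y_{it}=\pm u_t+\xi_{it}$ with unknown signs that vary freely over $(i,t)$, each sign enters only one noisy observation. The next result shows that it is enough to restrict the variation of the filters.

**Assumption E1 (Slowly Varying Filters).** *We have $y_{it}=\chi_{it}+\xi_{it}$ with $\chi_{it}=\sum_sk_i(t,s)f_s$, where $(f_t)$ has fixed finite dimension and $(f_t)$, $(\xi_{it})$ are independent zero-mean Gaussian processes. Furthermore:*

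*(i) the covariance operators of $(f_t)$ and of $(\xi_{it}:i\le n)$ have norm at most $M$;*

*(ii) $\|k_i(t,s)\|\le\kappa(t-s)$ with $\kappa$ summable, and the matrix $\mathbf K$ of the first $n$ filters satisfies $\mathbf K'\mathbf K\succeq cn\,\mathrm{Id}$;*

*(iii) $\|k_i(t+1,s+1)-k_i(t,s)\|\le\delta\,\kappa(t-s)$.*

Subject to (i), the variances and autocorrelations of $f_t$ and $\xi_{it}$ may jump at every date. The Gaussian case of (2), with the loading conditions of Gersing (2024a), corresponds to $f_t=F_t$ and $\delta=0$, provided (i) holds.

Take a window $J$ of $H$ consecutive dates and an integer $p\ge1$. Let $X$ be the matrix whose row $t\in J$ lists the $y_{js}$ with $j\le n$ and $|s-t|\le p$. Write $y^i=(y_{it})_{t\in J}$, and similarly $\chi^i$ and $\xi^i$. In the spirit of the ridge regressions of De Mol et al. (2008), put

$$\hat\chi^i=XX'(XX'+\lambda nH\,\mathrm{Id})^{-1}y^i,\qquad\lambda=(p/H+1/n)^{1/2}.$$

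**Theorem 4 (Consistency).** *Under Assumption E1, for every $i\le n$,*

$$H^{-1}\,\mathbb E\|\hat\chi^i-\chi^i\|^2\le C\left\{(p/H+1/n)^{1/2}+H^2\delta^2+\epsilon_p\right\},$$

*where $\epsilon_p\to0$ as $p\to\infty$, and $C$ and $(\epsilon_p)$ depend only on $M$, $c$ and $\kappa$.*

The estimator is thus consistent for each series if $n,p\to\infty$, $p/H\to0$ and $H\delta\to0$. It uses neither the number of shocks nor the number of static factors. We do not claim that the rate is optimal.

## 4 Conclusion

Under bounded variances and fading memory, the GDFM is characterised without stationarity, on average over dates, by counting covariance eigenvalues. Under uniformly summable covariances, a spectral gap of order $n$ identifies the decomposition at every date and expresses it through static factors. A uniform gap on half-lines yields shocks that can be recovered in real time. We have not obtained a date-by-date result without a gap, or a distribution theory for the estimator.

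# Appendix

*Additional notation.* The operator $Y_n$ maps weights $(a_{it})_{i\le n}$ to the random variable $\sum a_{it}y_{it}$, so that $Y_n^*Y_n$ is the covariance matrix. The coordinate projection on the dates in $I$ is $E_I$. For a projection $Q$ we put $Q^\perp=\mathrm{Id}-Q$. For an operator $A$ of finite rank, $N(A,K)$ is the number of eigenvalues of $AA^*$ above $K$, and $P(A,K)$ projects on the corresponding eigenspaces. Finally, $\|A\|_T=T^{-1/2}\|A\|_F$.

## A Proofs of Main Theorems

### Proof of Theorem 1

Put $d_T=\sum_{t\le T}q_t$. Sums over $I$ run over $\mathcal I_m$.

*Step 1: a representation implies (4).* Fix $M$ above the supremum in Definition 1(b). Let $B_I$ be the block of $B^n$ with rows and columns dated in $I$, and let

$$e_I=\sum_{i\le n}\sum_{t\in I}\sum_{s\notin I}\|b_i(t,s)\|^2.$$

The dates within $\ell$ of an end of their block form a fraction $O(\ell/m)$ of all dates, and variances are bounded. For the other dates Definition 1(a) applies. Hence $\operatorname{Lim}T^{-1}\sum_Ie_I=0$.

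For large $T$, the matrix $\Gamma^n_I$ is the sum of three positive semidefinite matrices: $B_IB_I'$, one of trace $e_I$, and one of norm at most $M$. For $K>M$, Weyl's inequalities give

$$N(B_I,K)\le N_I^n(K)\le q(I)+e_I/(K-M).$$

Moreover $N(B_I,K)\le q(I)$. Lemma 1(i), applied to $B^n$ and its block-diagonal part, gives

$$\sum_I\{q(I)-N(B_I,K)\}\le d_T-N(B^n,4K)+\sum_Ie_I/K.$$

Together with Definition 1(c), this proves (4).

*Step 2: part (ii).* Let $Q_I$ project on the shocks dated in $I$, and let $P_I(K)=P(Y_nE_I,K)$. Deleting the shocks dated outside $I$ from $Y_nE_I$ gives an operator $Z$ with $\|Y_nE_I-Z\|_F^2=e_I$ and $\|Q_I^\perp Z\|^2\le M$. By Lemma 1(ii) and (4),

$$\Delta(K):=\operatorname{Lim}\ T^{-1}\sum_I\|P_I(K)-Q_I\|_F^2=O(1/K).$$

For $K<K'$ we have $\|P_I(K)-P_I(K')\|_F^2=N^n_I(K)-N^n_I(K')$. By (4), $\Delta(K)$ is therefore constant for large $K$, and so it is zero.

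Fix $i$, and let $y^\ell_{it}$ be $y_{it}$ with its filter truncated at $|s-t|\le\ell$. For large $T$ the covariance matrix of this single series has norm at most some constant $C_\ell$. Hence

$$\sum_{t\in I}\|(P_I(K)-Q_I)y_{it}\|^2\le2C_\ell\|P_I(K)-Q_I\|_F^2+2\sum_{t\in I}\|y_{it}-y^\ell_{it}\|^2.$$

Sum over $I$, divide by $T$, take $\operatorname{Lim}$, and let $\ell\to\infty$. Since also $\sum_{t\in I}\|Q_Iy_{it}-\chi_{it}\|^2\le e_I$ for $n\ge i$, the first claim of (ii) follows. The second follows because $\chi^{n,m}_{it}$ does not depend on the representation.

*Step 3: dating the ambient space.* Choose weights $w_i>0$ with $\sum_iw_i^2\sup_{t,T}\mathbb Ey_{it}^2<\infty$. Let $\Gamma$ be the covariance operator of $(w_iy_{it})$ on $\mathcal H=\bigoplus_{t\le T}\ell^2(\mathbb N)$.

As $n\to\infty$, the trace-norm distance between $\Gamma$ and its compression to the first $n$ series, divided by $T$, tends to zero uniformly in $T$. Taking block-diagonal parts does not increase the trace norm. So the limit condition in R1 also holds for $\Gamma$. The inequality of Powers and Størmer (1970) for positive operators gives

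$$\big\|\Gamma^{1/2}-(\Gamma^{[m]})^{1/2}\big\|_F^2\le\big\|\Gamma-\Gamma^{[m]}\big\|_1.$$

Identify $w_iy_{it}$ with column $(i,t)$ of $\Gamma^{1/2}$. This preserves inner products. On an enlarged probability space, it extends to an isometric identification of all of $\mathcal H$ with zero-mean random variables. Now $Y_n$ has dated rows as well as dated columns. Since $(\Gamma^{[m]})^{1/2}$ is block diagonal,

$$\lim_{m\to\infty}\limsup_{T\to\infty}\|Y_n-Y_n^{[m]}\|_T=0\quad\text{for every }n.\tag{A.1}$$

We apply Lemma 1(i) in both directions, once block by block and once to the whole sample. By (A.1), the validity of (4) for all large $K$ is unchanged if $N_I^n(K)$ is replaced by $\tilde N_I(K)=N(E_IY_nE_I,K)$. Likewise, the condition

$$\operatorname{Lim}\ T^{-1}|N(Y_n,K)-d_T|=0\quad\text{for all large }K\tag{A.2}$$

is unchanged if $Y_n$ is replaced by $Y_n^{[m]}$. As $N(Y_n^{[m]},K)=\sum_I\tilde N_I(K)$, condition (4) implies (A.2).

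*Step 4: the common space.* In this step we use only (A.2), for some sequence $d_T=O(T)$. Fix a large $M$. Choose $n_T\to\infty$ so slowly that $P=P(Y_{n_T},M)$ has rank $d_T+o(T)$. Then

$$\|P^\perp Y_n\|^2\le M\quad\text{for }n\le n_T.\tag{A.3}$$

Lemma 1(ii), with $A=Y_n^{[m]}$, $Z=Y_n$ and $Q=P$, gives $\operatorname{Lim}\|P(Y_n^{[m]},K)-P\|_T^2=O(1/K)$. As in Step 2, the left side is constant for large $K$. Hence

$$\operatorname{Lim}\ \|P(Y_n^{[m]},K)-P\|_T=0\quad\text{for all large }K.\tag{A.4}$$

*Step 5: the shocks.* Assume (4). In each block $I$, add or delete $|\tilde N_I(K)-q(I)|$ directions in the range of $P(Y_n^{[m]},K)$, so that its rank there becomes $q(I)$. By (4) and (A.4), we obtain block lengths $m_1<m_2<\cdots$, each dividing the next, and projections $Q_k$ such that:

- $Q_k$ is block diagonal for $\mathcal I_{m_k}$, with rank $q(I)$ in block $I$;
- $\limsup_T\|Q_k-P\|_T<2^{-k}$.

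Choose $k_T\to\infty$ so slowly that, for large $T$, $\|Q_k-P\|_T\le2^{-k}$ for all $k\le k_T$.

Let $U_1$ be an isometry from $\bigoplus_{t\le T}\mathbb R^{q_t}$ onto the range of $Q_1$ that is block diagonal for $\mathcal I_{m_1}$. In each block of $\mathcal I_{m_{k+1}}$, the projections $Q_k$ and $Q_{k+1}$ have equal rank. Applying Lemma 1(iii) block by block turns $U_k$ into an isometry $U_{k+1}$ onto the range of $Q_{k+1}$. It is block diagonal for $\mathcal I_{m_{k+1}}$, and

$$\|U_{k+1}-U_k\|_T\le\|Q_{k+1}-Q_k\|_T.$$

Finally, let $\tilde P$ be a projection of rank $d_T$ whose range contains, or is contained in, that of $P$. Then $\|P-\tilde P\|_T\to0$. Rotate $U_{k_T}$ onto the range of $\tilde P$ by Lemma 1(iii), and call the result $U$. Summing the increments gives, for each fixed $k$,

$$\limsup_{T\to\infty}\|U-U_k\|_T\le3\cdot2^{-k}.\tag{A.5}$$

Let $u_1,\dots,u_T$ be the columns of $U$, grouped by date. If $P$ has larger rank than $\tilde P$, add an orthonormal basis of the range of $P-\tilde P$ as $o(T)$ pre-sample shocks. Let $\chi_{it}$ be the projection of $y_{it}$ on all these shocks.

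*Step 6: verification of Definition 1.* The shocks span a space containing the range of $P$, so (A.3) gives (b).

The matrix $\Gamma_T^n$ is the sum of $B^nB^{n\prime}$, a matrix of rank $o(T)$, and $\Gamma^n_\xi$. Thus $N(B^n,K)\ge N(Y_n,K+M)-o(T)$. Since $B^n$ has $d_T$ columns, (A.2) gives (c).

For (a), fix $n$ and $j\le k$, and put $D=Y_n^{[m_j]}$. Since variances are bounded, $\|D\|$ is bounded in $T$. The matrix $D^*U_k$ vanishes for $|t-s|\ge m_k$, and $B^n=Y_n^*U$ satisfies

$$\|B^n-D^*U_k\|_T\le\|Y_n-D\|_T+\|D\|\,\|U-U_k\|_T.$$

The pre-sample shocks contribute at most

$$\|(P-\tilde P)Y_n\|_T\le\|Y_n-D\|_T+\|D\|\,\|P-\tilde P\|_T.$$

Let $T\to\infty$, then $k\to\infty$, then $j\to\infty$. By (A.1) and (A.5) both bounds vanish. This proves (a) and completes part (i).

*Step 7: part (iii).* Necessity follows from Steps 1 and 3. Conversely, the stated condition is (A.2) with $d_T=qT$, so Step 4 applies. Define a calendar by

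$$q_1+\dots+q_t=\lfloor\operatorname{tr}(E_{\{1,\dots,t\}}P)\rfloor.$$

Its total is the rank of $P$, which is $qT+o(T)$. Since $|q(I)-\operatorname{tr}(E_IP)|<1$,

$$\sum_I|\tilde N_I(K)-q(I)|\le\|P(Y_n^{[m]},K)-P\|_1+\lceil T/m\rceil.$$

The trace norm is at most the Frobenius norm times the square root of the rank. By (A.2) and (A.4), condition (4) holds, and part (i) applies. ∎

### Proof of Theorem 2

*(b) implies (a).* The spectrum of $B^nB^{n\prime}$ lies in $\{0\}\cup[c'n,\infty)$. Adding $\Gamma^n_\xi$ moves it by at most $\|\Gamma_\xi^n\|$. This gives (5) for large $n$. Enlarging $M$ covers the remaining $n$.

*(a) implies (b).* Let $\Pi$ be the projection of Lemma 4 for $J=\mathbb Z$, and put $\chi_{it}=\Pi y_{it}$. For any orthonormal basis of the range of $\Pi$, that lemma gives $\|\Gamma^n_\xi\|\le M$ and $B^{n\prime}B^n\succeq(cn-M)\mathrm{Id}$ for large $n$. It remains to find a basis with a bounded calendar and dominated filters.

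The blocks of $\Gamma^n_{\mathbb Z}/n$ have norm at most $\gamma(t-s)$. For large $n$, the spectra of these matrices lie in a fixed compact subset of $[0,c/2]\cup[c,\infty)$. Let $g(x)=0$ near the first interval and $g(x)=1/x$ near the second. By Lemma 2 the matrices $g(\Gamma^n_{\mathbb Z}/n)$ are dominated.

The projections $\Pi_n$ of Lemma 4 equal $n^{-1}Y_ng(\Gamma^n_{\mathbb Z}/n)Y_n^*$. Therefore

$$\mathbb E\chi_{it}\chi_{js}=\lim_{n\to\infty}\big\langle n^{-1/2}Y_n^*y_{it},\ g(\Gamma^n_{\mathbb Z}/n)\,n^{-1/2}Y_n^*y_{js}\big\rangle.$$

The block of $n^{-1/2}Y_n^*y_{it}$ at date $t'$ has norm at most $\gamma(t-t')$. Convolutions of summable sequences are summable, so the covariances of $(\chi_{it})$ are dominated, uniformly in $i$ and $j$.

Fix one large $n$, and put $Z=\Pi Y_n$ and $G=Z^*Z$. Since $ZZ^*\succeq(cn-M)\Pi$, the operator $Z$ maps onto the range of $\Pi$, and the nonzero spectrum of $G$ is bounded away from zero. We have just shown that $G$ is dominated. By Lemma 2, so are its range projection and $(G^+)^{1/2}$, where $G^+$ is the pseudo-inverse.

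Lemma 3 gives a bounded calendar and a dominated isometry $V$ onto the range of $G$. The columns of $Z(G^+)^{1/2}V$ form an orthonormal basis of the range of $\Pi$, and we take them as the shocks. The coefficient vector of $\chi_{it}$ is $V'(G^+)^{1/2}Z^*\chi_{it}$. The entries of $Z^*\chi_{it}$ are covariances of $\chi$, so the filters are dominated.

*Uniqueness.* Apply Lemma 4(ii) to the span of the shocks.

*Constant calendars.* Take any representation, let $\bar q=\sup_tq_t$, and fix a large $n$ with $cn>2M$. By uniqueness, $\|\Gamma^n_\xi\|\le M$ and $B^{n\prime}B^n\succeq(cn-M)\mathrm{Id}$. Choose $\ell$ so that truncating $B^n$ to $|t-s|\le\ell$ changes it by at most $\eta$ in norm, where $M+\eta^2<cn/2$.

The truncated rows dated in an interval $I$ have rank at most $q(I)+2\ell\bar q$. All further eigenvalues of $\Gamma_I^n$ are therefore at most $M+\eta^2$. On the other hand, a unit vector $x$ supported at distance more than $\ell$ from the complement of $I$ satisfies $\|E_IB^nx\|^2\ge cn-M-\eta^2>cn/2$. Hence

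$$|N_I^n(cn/2)-q(I)|\le2\ell\bar q.$$

This proves necessity of the stated condition.

Conversely, that condition makes $q(I)-q|I|$ bounded. List the shocks in order of date and assign consecutive groups of $q$ to consecutive dates. Each date changes by a bounded amount, so the filters remain dominated. ∎

### Proof of Theorem 3

Suppose first that (6) holds. Then $\Gamma^n_{(-\infty,t]}$ differs from $B^n_{t,-}B^{n\prime}_{t,-}$ by a uniformly bounded operator. The half-line gaps follow as in the proof of Theorem 2. Lemma 4(ii) gives $\mathbb H_t(\varepsilon)=\mathbb D((-\infty,t])$, which proves the uniqueness in (iii).

For $cn>M$, condition (5) is equivalent to $(\Gamma_J^n-M)(\Gamma_J^n-cn)\succeq0$. This inequality passes to bounded strong limits, so uniform half-line gaps imply a gap on $\mathbb Z$.

Below, $J=\mathbb Z$ for part (i). For parts (ii) and (iii), $J$ ranges over $\mathbb Z$ and all half-lines $(-\infty,t]$. We work in $\mathbb D(\mathbb Z)$, with coordinates given by the shocks of Theorem 2. Let $\kappa$ dominate their filters, and let $\Pi_J$ project on $\mathbb D(J)$.

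*Step 1: static averaging operators.* Define

$$S^n_tz=n^{-1}\sum_{i\le n}\mathbb E[\chi_{it}z]\,\chi_{it}.$$

Block $(s,s')$ of $S^n_t$ has norm at most $\kappa(t-s)\kappa(t-s')$. Along a subsequence, all entries converge for all $t$. By domination, $S_t^n\to S_t$ in norm for each $t$. Replacing the last factor $\chi_{it}$ by $y_{it}$ changes $S^n_tz$ by a variable of variance $O(1/n)$. So the range of $S_t$ lies in $\mathbb S_t$.

The operators $S_J=\sum_{t\in J}S_t$ form a dominated family. They are the weak limits of $\sum_{t\in J}S^n_t$. By Lemma 4(i), $S_J$ vanishes on the orthogonal complement of $\mathbb D(J)$ and is at least $c$ on $\mathbb D(J)$. By Lemma 2, the pseudo-inverses $S_J^+$ form a dominated family.

*Step 2: boundedly many factors suffice.* Put

$$A_J=\sum_{t\in J}S_tE_{[t-\ell,t+\ell]},\qquad R_J=(S_J-A_J)S_J^+.$$

The family $S_J-A_J$ is dominated by a sequence with sum at most $\sum_h\kappa(h)\sum_{|h|>\ell}\kappa(h)$. Fix $\ell$ so that the family $R_J$ is dominated by a sequence with sum at most $1/2$. By the Neumann series, the operators $C_J=S_J^+(\mathrm{Id}-R_J)^{-1}$ are dominated.

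The range of $R_J$ lies in $\mathbb D(J)$. Thus $A_JS_J^+=\Pi_J(\mathrm{Id}-R_J)$ and $A_JC_J=\Pi_J$. In other words,

$$\Pi_Jz=\sum_{s\in J}S_sE_{[s-\ell,s+\ell]}C_Jz.\tag{A.6}$$

Let $F_s$ be an orthonormal basis of the range of $S_sE_{[s-\ell,s+\ell]}$. It has at most $(2\ell+1)\bar q$ entries, all in $\mathbb S_s$. By (A.6), $\mathbb D(J)$ is the closed span of $(F_s:s\in J)$. Taking $z=\chi_{it}$ expresses $\Pi_J\chi_{it}$ through these factors with dominated coefficients. The case $J=\mathbb Z$ is part (i).

*Step 3: the innovations.* Assume the half-line gaps, and put $J_t=(-\infty,t]$. Let $\varepsilon_t$ be an orthonormal basis of $\mathbb D(J_t)\ominus\mathbb D(J_{t-1})$. A unit vector $z$ of this space satisfies $S_{J_{t-1}}z=0$. Therefore

$$z=S_{J_t}^+S_{J_t}z=S_{J_t}^+S_tz.$$

So its block at date $s$ has norm at most $\tilde\kappa(s-t)$, for one summable sequence $\tilde\kappa$. By the Bessel argument in Lemma 3, the dimension of $\varepsilon_t$ is bounded. The coefficients $\mathbb E[\chi_{it}\varepsilon_s']$ are therefore dominated.

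We have $\Pi_{J_t}\preceq S_{J_t}/c$, which tends weakly to zero as $t\to-\infty$. Also, a vector orthogonal to every $\mathbb D(J_t)$ is annihilated by every $S_t$, hence by the invertible operator $S_{\mathbb Z}$. So the $\varepsilon_t$ form an orthonormal basis of $\mathbb D(\mathbb Z)$, and

$$\mathbb H_t(\varepsilon)=\mathbb D(J_t)=\mathbb H_t(F).$$

The two bounds of Lemma 4(i) for $J_t$ now give (6). Finally, (7) is (A.6) with $J=J_t$, $z=\chi_{it}$ and $a_{it}=\chi_{it}-\Pi_{J_t}\chi_{it}$. The covariance matrix of $(a_{1t},\dots,a_{nt})$ has norm at most $\|B^n_{t,+}\|^2\le M$. ∎

### Proof of Theorem 4

Put $W=k_i(\mathbf K'\mathbf K)^{-1}\mathbf K'$, so that $\chi_{it}=(Wy)_t-(W\xi)_t$. We have

$$\sqrt n\,W=k_i\,(\mathbf K'\mathbf K/n)^{-1}\,(\mathbf K/\sqrt n)'.$$

By Lemma 2, these matrices are dominated by a sequence that depends only on $c$ and $\kappa$. Shifting both dates by one changes each of the three factors by $O(\delta)$ in norm.

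Fix $t_0\in J$, and let $w$ be row $t_0$ of $W$, truncated to the dates within $p$ of $t_0$. Then $\|w\|^2\le C/n$. For $t\in J$, the squared distance between row $t$ of $W$ and the translate of $w$ is at most $C(H^2\delta^2+\epsilon_p)/n$. Here $\epsilon_p$ is the sum of squares of the dominating sequence beyond lag $p$. Since $\|\Gamma^n_{\mathbb Z}\|\le Cn$ and $\mathbb E(W\xi)_t^2\le C/n$,

$$\chi^i=Xw+d,\qquad H^{-1}\mathbb E\|d\|^2\le C(1/n+H^2\delta^2+\epsilon_p).$$

Let $\Psi=XX'(XX'+\lambda nH\,\mathrm{Id})^{-1}$. Then

$$\hat\chi^i-\chi^i=\Psi\xi^i-(\mathrm{Id}-\Psi)(Xw+d).$$

The singular value decomposition of $X$ gives

$$\|\mathrm{Id}-\Psi\|\le1,\qquad\|(\mathrm{Id}-\Psi)X\|^2\le\frac{\lambda nH}{4},\qquad\|\Psi\xi^i\|^2\le\frac{\|X'\xi^i\|^2}{4\lambda nH}.$$

The mean of $X'\xi^i$ is a sum of $H$ partial columns of $\Gamma^n_\xi$, so its norm is at most $HM$. Each single series has a covariance operator of norm at most $C$. By the Gaussian fourth-moment formula, each of the $n(2p+1)$ entries of $X'\xi^i$ therefore has variance at most $CH$. Collecting terms,

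$$H^{-1}\mathbb E\|\hat\chi^i-\chi^i\|^2\le C\left\{\lambda+\frac{p/H+1/n}{\lambda}+\frac1n+H^2\delta^2+\epsilon_p\right\}.$$

The choice of $\lambda$ gives the result. ∎

## B Auxiliary Lemmas

**Lemma 1 (Eigenvalue Counts and Eigenspaces).** *Let $A$ and $Z$ be finite-rank operators between the same Hilbert spaces, let $Q$ and $\tilde Q$ be orthogonal projections of finite rank, and let $K>0$.*

*(i) $N(A,4K)\le N(Z,K)+\|A-Z\|_F^2/K$.*

*(ii) $\|P(A,K)-Q\|_F^2\le\frac4K\big\{N(A,K)\|Q^\perp Z\|^2+\|A-Z\|_F^2\big\}+|\operatorname{rk}Q-N(A,K)|$.*

*(iii) If $\operatorname{rk}Q=\operatorname{rk}\tilde Q$, there is a partial isometry $O$ from the range of $Q$ onto that of $\tilde Q$ with $\|O-Q\|_F\le\|Q-\tilde Q\|_F$.*

**Proof.** (i) Weyl's inequality for singular values gives $N(A,4K)\le N(Z,K)+N(A-Z,K)$. The last term is at most $\|A-Z\|_F^2/K$.

(ii) Write $P=P(A,K)=AC$, where $\|C\|\le K^{-1/2}$ and $\operatorname{rk}C=N(A,K)$. Then

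$$\|Q^\perp P\|_F\le\|Q^\perp Z\|\,\|C\|_F+\|A-Z\|_F\,\|C\|.$$

Now use $\|P-Q\|_F^2=2\|Q^\perp P\|_F^2+\operatorname{rk}Q-\operatorname{rk}P$.

(iii) Map the principal vectors of one range to those of the other. With principal angles $\vartheta_j\in[0,\pi/2]$,

$$\|O-Q\|_F^2=\sum_j(2-2\cos\vartheta_j)\le\sum_j2\sin^2\vartheta_j=\|Q-\tilde Q\|_F^2.\qquad∎$$

**Lemma 2 (Functions of Dominated Matrices).** *Consider a dominated family of symmetric matrices $A$ whose spectra lie in one compact set $\Sigma$. If $g$ is holomorphic near $\Sigma$, the matrices $g(A)$ form a dominated family.*

**Proof.** Consider matrices over $\mathbb Z$ whose entries are bounded operators on a fixed Hilbert space. Those with $\sum_h\sup_t\|A(t,t-h)\|<\infty$ form a Banach algebra. We use the Wiener lemma of Baskakov (1990) and Kurbatov (1990): an element of this algebra that is invertible on $\ell^2$ is invertible in the algebra. By Cauchy's formula, the algebra is closed under holomorphic functional calculus.

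Bring all blocks to a common size by adding diagonal entries from $\Sigma$. The direct sum of the family is then a single element of such an algebra, with spectrum in $\Sigma$. Apply $g$ to this element. ∎

**Lemma 3 (Localised Orthonormal Bases).** *Let $P$ be a dominated orthogonal projection on $\ell^2(\mathbb Z,\mathbb R^n)$. There are a bounded calendar and a dominated isometry $V$ from $\bigoplus_t\mathbb R^{q_t}$ onto the range of $P$.*

**Proof.** Choose a symmetric band matrix $A$ with $\|A-P\|<1/4$. Let $Q$ be its spectral projection for $(1/2,\infty)$, so that $\|Q-P\|<1/2$. On $[-1/4,1/4]\cup[3/4,5/4]$, the indicator of the upper interval is approximated by polynomials at a rate geometric in their degree. Hence the entries of $Q$ decay geometrically off the diagonal.

We follow Kivelson (1982) and Nenciu and Nenciu (1998). Let $\Theta$ be multiplication by the date $t$. Then

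$$Q\Theta Q+Q^\perp\Theta Q^\perp=\Theta-C,\qquad C=(\mathrm{Id}-2Q)(\Theta Q-Q\Theta).$$

The matrix $C$ is symmetric with geometrically decaying entries. Thus $C$ and $\Theta C-C\Theta$ are bounded, and $Q$ and $C$ preserve the domain of $\Theta$. The operator $\Theta-C$ is self-adjoint, has compact resolvent and commutes with $Q$. So the range of $Q$ has an orthonormal basis of its eigenvectors.

Let $w$ be one of them, with eigenvalue $\tau$. Then $(\Theta-\tau)w=Cw$, and hence

$$(\Theta-\tau)^2w=(\Theta C-C\Theta)w+C^2w.$$

It follows that $\|w(t)\|\le C_0(1+|t-\tau|)^{-2}$, with $C_0$ independent of $w$. Give $w$ the date $\lfloor\tau\rfloor$.

For some fixed $\ell$, each such vector has at least half of its squared norm within $\ell$ of its date. By Bessel's inequality, at most $2n(2\ell+1)$ of them share a date. These vectors are thus the columns of a dominated isometry $W$ onto the range of $Q$, with a bounded calendar.

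Since $\|P-Q\|<1/2$, we have $W'PW\succeq\mathrm{Id}/2$, and $PW$ maps onto the range of $P$. Take $V=PW(W'PW)^{-1/2}$, which is dominated by Lemma 2. ∎

**Lemma 4 (The Common Space under a Gap).** *Let Assumption R2 hold. Restrict $Y_n$ to a set $J$ of dates, and put $R_n=Y_nY_n^*$.*

*(i) Under (5), the spectral projections $\Pi_n$ of $R_n$ for $(M,\infty)$ converge in norm to the projection $\Pi$ on $\mathbb D(J)$. There is an $n_0$, depending only on $M$, $c$ and $\gamma$, such that*

$$\|\Pi^\perp Y_n\|^2\le M\quad\text{for all }n,\qquad\Pi R_n\Pi\succeq(cn-M)\Pi\quad\text{for }n\ge n_0.$$

*(ii) Any orthogonal projection $\Pi$ with $\sup_n\|\Pi^\perp Y_n\|<\infty$ and $\Pi R_n\Pi\succeq c_n\Pi$, where $c_n\to\infty$, has range $\mathbb D(J)$.*

**Proof.** (ii) The first bound shows that $\Pi^\perp$ annihilates every aggregate. By the second, each $z$ in the range of $\Pi$ equals $\Pi Y_na_n$ for weights with $\|a_n\|\le\|z\|/\sqrt{c_n}$. Then $Y_na_n\to z$. Truncating the weights to finitely many dates shows that $z\in\mathbb D(J)$.

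(i) The operators $R_n$ and $\Gamma^n_J$ have the same nonzero spectrum, so $cn\,\Pi_n\preceq R_n$. Moreover $0\preceq R_{k+1}-R_k\preceq\bar\gamma\,\mathrm{Id}$, where $\bar\gamma=\sum_h\gamma(h)$. For $k\ge n$ it follows that

$$\|\Pi_k^\perp\Pi_n\|^2\le\frac{\|\Pi_k^\perp R_k\Pi_k^\perp\|}{cn}\le\frac M{cn},\qquad\|\Pi_k^\perp\Pi_{k+1}\|^2\le\frac{M+\bar\gamma}{ck}.$$

Choose $n_0$ with $(M+\bar\gamma)/(cn_0)\le1/9$. For orthogonal projections, $\|P-Q\|=\max(\|Q^\perp P\|,\|P^\perp Q\|)$, and the two terms are equal if $\|P-Q\|<1$ (Kato, 1976, Section I.6.8). Thus $\|\Pi_{k+1}-\Pi_k\|\le1/3$ for $k\ge n_0$.

We show by induction on $k$ that $\|\Pi_k-\Pi_n\|^2\le M/(cn)$ for $k\ge n\ge n_0$. If this holds for $k$, then $\|\Pi_{k+1}-\Pi_n\|\le2/3$. That norm therefore equals $\|\Pi_{k+1}^\perp\Pi_n\|$, which satisfies the required bound.

So $\Pi_n$ converges in norm to a projection $\Pi$, with $\|\Pi-\Pi_n\|^2\le M/(cn)$. Letting $k\to\infty$ in $\|\Pi_k^\perp Y_n\|^2\le M$ gives the first bound. The second follows from

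$$\Pi R_n\Pi\succeq cn\,\Pi\,\Pi_n\Pi\succeq(cn-M)\Pi.$$

Part (ii) identifies the range of $\Pi$. ∎
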